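\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\E}{\mathbb E}
\newcommand{\head}{\mathrm{head}}
\newcommand{\hello}{\mathrm{hello}}

\title{Faster Distributed Queuing in Interval Connected Dynamic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distributed queuing, $k$ of the $n$ nodes of a network issue requests, which must be linked into one list where every requester knows its successor. Sharma and Busch solved this problem in $T$-interval connected dynamic networks in $O(n+nk/\min\{\alpha,T\})$ rounds, where $\alpha$ measures concurrency. We give a randomized algorithm that also uses $O(\log n)$-bit messages. Fix $\eps>0$, and assume that $n$ and $T\ge c_\eps\log^2 n$ are known. Against the same strongly adaptive adversary, with high probability, every request is enqueued exactly once and within $\tO\bigl(nk^{\eps}(1+\sqrt{k/T})\bigr)$ rounds of its arrival. If the adversary must fix the graph of each round before the coins of that round are tossed, we also obtain $\tO(nk^{3/7+\eps})$ rounds. Both bounds come from one reduction: under the same assumptions, any $\tO(nk^{\gamma})$-round algorithm for $k$-token dissemination, $0<\gamma\le1$, gives queuing in $\tO(nk^{\gamma/(1+\gamma)+\eps})$ rounds.
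\end{abstract}

\section{Introduction}

When several nodes compete for a mobile object, such as a lock or a writable copy of some data, they have to decide in which order to pass it on. A distributed queue records this order without a central server: each waiting node stores only the identity of the next one. In a static network the queue can be maintained on a fixed spanning tree, as in the arrow protocol \cite{DH}.

No such tree is available in the dynamic networks of Kuhn, Lynch, and Oshman \cite{KLO}, where an adversary selects the links of every round. Its only obligation, called $T$-interval connectivity, is that any $T$ consecutive rounds share a connected spanning subgraph. Sharma and Busch \cite{SB} showed that $k$ requests can be enqueued in this model in
\begin{equation}\label{eq:old}
O\Bigl(n+\frac{nk}{\min\{\alpha,T\}}\Bigr)
\end{equation}
rounds, where $\alpha$ is the least number of requests pending at the start of a cycle of their algorithm. That algorithm tells every node about every request, and the authors suggest that queuing is as expensive as $k$-token dissemination in the worst case. However, a requester needs to learn only one identifier. We show that it suffices to disseminate a polynomially small fraction of the links of the queue.

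\paragraph{Contributions:}
Fix $\eps>0$. We assume that the nodes know $n$ and $T$, that $T\ge c_\eps\log^2 n$, and that messages have $O(\log n)$ bits. Our algorithms use private coins and unrestricted local computation, and their guarantees hold with high probability. The notation $\tO$ hides powers of $\log n$.

Our first result (Corollary~\ref{cor:strong}) is for the strongly adaptive adversary of \cite{SB}. If at most $k$ requests are pending at a time, then each is enqueued within
\[
\tO\bigl(nk^{\eps}(1+\sqrt{k/T})\bigr)
\]
rounds of its arrival, whatever the arrival times are. Thus the factor $k/T$ in the best case of \eqref{eq:old} is replaced by essentially its square root. For a small enough $\eps$, this is a polynomial improvement whenever $k/T=n^{\Omega(1)}$.

Our second result (Theorem~\ref{thm:adaptive}) is for the adaptive adversary of Haeupler and Karger \cite{HKa}, which sees everything except the coins of the current round. Here we obtain $\tO(nk^{3/7+\eps})$ rounds. For $k=n$ and polylogarithmic $T\ge c_\eps\log^2n$, the two results give $\tO(n^{3/2+\eps})$ and $\tO(n^{10/7+\eps})$ rounds. The published bounds known to us for this case are all $n^2/\operatorname{polylog} n$.

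Both results follow from a reduction (Theorem~\ref{thm:reduction}) that uses dissemination as a black box and turns an exponent $\gamma$ for dissemination into $\gamma/(1+\gamma)+\eps$ for queuing. The difficulty is that two requesters cannot safely agree on a link, since the adversary may withhold the last message of their handshake. We therefore run many tentative handshakes, group them into trials, and choose a random trial only afterwards. Only its unfinished handshakes are disseminated. Most of our work goes into proving that the adversary cannot keep the handshakes from advancing.

\paragraph{Related Work:}
Any dissemination algorithm orders a batch of requests, so dissemination provides the natural comparison. Pipelined flooding spreads $k$ tokens in $O(n+nk/T)$ rounds \cite{KLO}. With logarithmic messages, network coding gives $O(nk/\log n+n\log n)$ rounds against the adaptive adversary \cite{HKa}. It gains a factor of about $T^2$, up to additive terms, under the different assumption that the whole graph changes only once in $T$ rounds. Against the strongly adaptive adversary, token-forwarding dissemination needs $\Omega(nk/\log n)$ rounds for $T=1$ \cite{DPRSV} and $\Omega(nk/(T^2\log n))$ rounds in general \cite{HKu}. Problems such as counting admit sublinear algorithms when the stable subgraphs have small diameter \cite{JY,HJSWY}. We make no assumption on the diameter.

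Several of our ingredients are known. Sending a random element of a symmetric difference is the SYM-DIFF rule of Dutta et al.\ \cite{DPRSV}. We implement it by local broadcast, with the kind of sketch used for $\ell_0$-sampling \cite{JST} and set reconciliation \cite{MP}. Choosing one trial among many is related to the random threshold of Varghese and Lynch for coordinated attack \cite{VL}, and merging lists in stages resembles parallel contraction \cite{MR}. Our dissemination subroutine combines the gather-and-broadcast scheme of \cite{HKa}, the slide protocol \cite{Slide} with erasure coding, and Metropolis weights \cite{XBL}. The new part is the handshake procedure of Section~\ref{sec:queue} and its analysis.

\paragraph{Outline of Paper:}
Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:exchange} proves a lemma on exchanging sets. Section~\ref{sec:queue} contains the queuing algorithm, the reduction and the first bound. Section~\ref{sec:adaptive} proves the second bound. Section~\ref{sec:discussion} discusses limitations.

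\section{Preliminaries}\label{sec:prelim}

\subsection{Dynamic Network Model}

There are $n\ge2$ nodes with distinct identifiers (UIDs) in a known range $\{1,\dots,N\}$, where $N=n^{O(1)}$. In each synchronous round, every node chooses one $O(\log n)$-bit message without knowing its neighbors. It then receives the messages of its neighbors in the undirected graph of that round. The graphs of any $T$ consecutive rounds contain a common spanning tree. The nodes know $n$ and $T$.

The \emph{strong} adversary chooses the graph of a round knowing the entire past and the messages of that round. The \emph{adaptive} adversary also knows the entire past, but chooses the graph before the nodes toss their coins for that round.

``With high probability'' (w.h.p.) means with probability at least $1-n^{-a}$ over any polynomial number of rounds, for an arbitrary fixed $a$. We fix $0<\eps\le1/2$. Constants may depend on $a$ and $\eps$, and $c$ denotes a sufficiently large constant, not always the same one.

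\subsection{Distributed Queuing Problem}

The queue is a list of nodes in which every node but the last, the \emph{tail}, stores the UID of its successor. Initially it consists of one node. Any other node may issue one request, in an arbitrary round. The request is \emph{pending} until the node has been linked into the list. Every request must be enqueued exactly once. An execution is \emph{concurrent} if all requests are issued at the start, and \emph{dynamic} if the issue times are arbitrary.

By \emph{flooding}, all nodes learn the minimum of their $O(\log n)$-bit values in $n-1$ rounds. A \emph{dissemination procedure} with time $D(x)$ receives a common bound $x\le2n$ and some $O(\log n)$-bit tokens placed at arbitrary nodes, and runs for $D(x)$ rounds. W.h.p.\ the nodes output only genuine tokens, and if there are at most $x$ tokens then every node outputs all of them. We use the following result.

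\begin{lemma}[\cite{KLO}]\label{lem:klo}
In $T$-interval connected graphs with known $n$ and $T$, there is a deterministic dissemination procedure with $D(x)=O(n+nx/T)$.
\end{lemma}

\section{An Exchange Lemma}\label{sec:exchange}

We first show that, within $O(\log^2n)$ rounds, either the nodes learn many new items or they hold few different sets.

An \emph{item} is an integer in $\{1,\dots,U\}$, where $U\ge n$ is a sufficiently large polynomial in $n$. Put $\lambda=\lceil\log_2U\rceil+1$ and $L=c\lambda^2$. Each node $v$ enters an \emph{exchange} with a set $K_v$ of items and a \emph{key}, which is a string of polynomial length. All nodes know a number called the \emph{cap}. A node is \emph{full} if $|K_v|$ is at least the cap. Its \emph{state} is the word ``full'' in that case, and the set $K_v$ otherwise.

An exchange lasts $2L$ rounds. In each round, every node $u$ draws a uniform $\ell\in\{1,\dots,\lambda\}$ and a pairwise independent hash function from items to $\{0,1\}^\ell$. Let $S$ be the set of items that hash to zero. Node $u$ broadcasts the hash function, the XOR of the items of $K_u\cap S$, and a fingerprint of the pair (its key, $K_u\cap S$). The fingerprint views this pair as a polynomial and evaluates it at a fresh random point of a field of size $n^{O(1)}$. The point is sent as well, and the message has $O(\log n)$ bits.

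A receiver $v$ combines the XOR with that of $K_v\cap S$ and obtains a value $x$. It \emph{extracts} $x$ if $x$ is an item outside $K_v$ and the fingerprint matches (its own key, $(K_v\cap S)\cup\{x\}$). In each of the first $L$ rounds, a node adds the extracted items to its set, stopping if it is full. In the last $L$ rounds the sets do not change, but a node that is not full \emph{puts aside} the first item it extracts. That item is added before the node's next exchange. The \emph{gain} of an exchange is the total number of items added or put aside during it. In a sequence of exchanges in which its set is never emptied, the gain of a node is at most the cap.

\begin{lemma}\label{lem:exchange}
Against the strong adversary, the following holds w.h.p. Every extracted item belongs to a neighbor with the same key. Moreover, if the gain is $g$ and $F$ is any spanning tree present throughout the exchange, then at most $2g$ edges of $F$ join nodes with equal keys and different final states.
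\end{lemma}

\begin{proof}
The strings compared in a round are fixed before the fingerprint points are drawn. So w.h.p.\ there is no false match for any pair of nodes. Then a neighbor $v$ extracts $x$ from $u$ exactly when their keys agree, $x\in K_u$, and $S\cap(K_u\triangle K_v)=\{x\}$.

Let $A\ne B$ be sets with $|A|\ge|B|$, and let $d=|A\triangle B|\le2|A\setminus B|$. One value of $\ell$ satisfies $2d\le2^\ell<4d$. By pairwise independence, every $x\in A\setminus B$ has
\begin{equation}\label{eq:isolate}
\Pr[S\cap(A\triangle B)=\{x\}]\ \ge\ \frac{2^{-\ell}(1-d2^{-\ell})}{\lambda}\ \ge\ \frac1{16\lambda|A\setminus B|}.
\end{equation}
These events are disjoint for different $x$.

Root $F$, and consider a child $u$ and its parent $v$ with equal keys and different final states. At most $g$ such children have gained anything. Suppose $u$ has gained nothing, so that its set is a fixed set $A$. Let $B$ be the final set of $v$.

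If $|B|>|A|$, then $u$ is not full. By \eqref{eq:isolate}, each of the last $L$ messages of $v$ lets $u$ extract an item with probability at least $1/(16\lambda)$. A union bound over all pairs of nodes excludes this case w.h.p.

Hence $|B|\le|A|$, $B\neq A$, and $v$ is not full. Call such a child \emph{stubborn}. It remains to show that a node $v$ which added $j$ items has at most $j$ stubborn children.

Fix $v$ and a possible history of $v$, that is, $j$ items together with the rounds in which they are added. There are at most $(UL)^j$ histories. The history determines the sets $B_1\subseteq\dots\subseteq B_{L+1}=B$ that $v$ holds before rounds $1,\dots,L+1$. Fix also a node $u$ whose initial set $A$ satisfies $|A|\ge|B|$ and $A\ne B$, and let $a_r=|A\setminus B_r|\ge1$. All but at most $\lambda$ rounds $r\le L$ have $a_{r+1}\ge a_r/2$. In such a round, by \eqref{eq:isolate}, the hash function of $u$ isolates an item of $A\setminus B_{r+1}$ in $A\triangle B_r$ with probability at least $1/(32\lambda)$. If that happens, $u$ cannot be a stubborn child under this history, because $v$ would have added the item in round $r$.

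For a fixed history, these events depend only on the hash functions, which are independent over nodes and rounds. The probability that some node has too many stubborn children is therefore at most
\[
n\sum_{j\ge0}(UL)^j\,n^{j+1}\exp\Bigl(-\frac{(j+1)(L-\lambda)}{32\lambda}\Bigr).
\]
This is an arbitrarily small inverse polynomial when the constant in $L$ is large.
\end{proof}

\section{Queuing by Tentative Handshakes}\label{sec:queue}

The algorithm works in \emph{cycles}, each of which serves the requests pending at its start. During a cycle these requests are partitioned into linked \emph{segments}, initially of length one. The last node $u$ of a segment is its \emph{agent}, and it knows the first node $\head(u)$. A procedure $\mathrm{Merge}(\kappa,\rho)$ concatenates some segments. Here $\kappa\le2n$ is a guessed bound on the number of agents, and $\rho=O(n)$ is a power of two that controls how long the handshakes run.

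Handshakes travel on a constant number of \emph{channels}. A channel of large scale is slow and serves large groups of agents. A channel of small scale is fast, and its items pass only between nodes that agree on what they have learned in the slower channels above it. We will show that at some scale many agents repeatedly meet agents they already know.

\paragraph{Parameters:}
Let $m=\lceil30/\eps\rceil$, $M=m^2$ and $\delta^*=\frac12(2M)^{-2m}$. Let $q$ be the least power of two with $q\ge26M/\delta^*$ and $q^M\ge\kappa$, and put $C=q^{2m+7}$. Then $q=O(\kappa^{1/M})$ and $C=O(\kappa^\eps)$. Fix a constant power of two $\kappa_0$ such that $\kappa\ge2C$ whenever $\kappa>\kappa_0$. Merge is called only for such $\kappa$.

Let $s_0$ be the least power of $q$ with $s_0\ge\kappa$. The \emph{scales} are the powers of $q$ in $[C,s_0]$, and there are at most $M$ of them. At each scale, a fixed graph specifies who may shake hands with whom.

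\begin{lemma}\label{lem:graph}
For each scale $s$ there is a graph $\Gamma_s$ on $\{1,\dots,N\}$ such that (i) independent sets have size at most $s/C$, and (ii) for every integer $x\ge s/C$, any set of at most $x$ vertices spans at most $12x^2C\ln N/s$ edges.
\end{lemma}

\begin{proof}
Put $a=s/C$ and include each edge independently with probability $\min\{1,4\ln N/a\}$. Property (i) fails with probability at most $N^{a+1}N^{-2(a+1)}\le1/4$. The bound in (ii) is at least six times the mean and at least $12x\ln N$. By the Chernoff bound, (ii) fails with probability at most $\sum_{x\ge1}N^x2^{-12x\ln N}<1/2$.
\end{proof}

All nodes use the lexicographically first such graph.

\paragraph{Channels:}
A channel is a non-increasing sequence of scales $(s_0,\dots,s_j)$ with $0\le j\le2m$. Its scale is $s_j$, and its parent is obtained by dropping $s_j$. The root is $(s_0)$.

Time is divided into $W$ \emph{windows}, where $W$ is the least power of two that is at least $c\,n\rho q^{10m+2}C^2\log n$. Since $q^{10m+2}C^2=q^{14m+16}=O(\kappa^\eps)$,
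\begin{equation}\label{eq:W}
W=O(n\rho\kappa^\eps\log n).
\end{equation}
A window consists of one exchange per channel, with parents before children. It takes $O(\log^2n)$ rounds, and we choose $c_\eps$ so that this is at most $T$.

Each channel divides the windows into \emph{periods} of equal length. The root has $\rho$ periods. A channel of scale $s$ whose parent has scale $\sigma$ splits each period of the parent into $q^5\sigma/s$ periods. Thus $(s_0,\dots,s_j)$ has
\begin{equation}\label{eq:P}
P=\rho q^{5j}s_0/s_j
\end{equation}
periods, and $P$ divides $W$. The cap of a channel of scale $s$ is $s+\lceil36sC\ln N\rceil+1$.

\paragraph{Proposals and Trials:}
In a channel of scale $s$, an agent $u$ may make a \emph{proposal} to an agent $w>u$ adjacent to it in $\Gamma_s$. The proposal contains $u$, $w$, $\head(u)$ and the number $p$ of the period in which it is made. It belongs to the \emph{trial} (channel, $p$, $i$), where $i$ is the most significant bit in which $u$ and $w$ differ.

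For every trial, $w$ keeps a \emph{tentative head}, initially $\head(w)$. When $w$ first sees a proposal addressed to it, it creates an \emph{answer} containing $u$, $w$, $p$ and its current tentative head for that trial. It then replaces that tentative head by $\head(u)$. The proposal is \emph{open} until $u$ sees the answer. Each channel has its own proposals and answers.

The items of a channel are its proposals, its answers, and an item $\hello(u)$ for each agent $u$. We say that $\hello(u)$ \emph{mentions} $u$, and that a proposal or answer mentions its two parties $u$ and $w$.

\paragraph{One Window:}
Every node has a separate set for each channel. Write $K^\chi_v(t)$ for the set of $v$ in channel $\chi$ after the exchange of window $t$, and $H^\chi_v(t)$ for the agents whose hellos it contains. Let $\chi$ have scale $s$ and, unless it is the root, a parent $\pi$ of scale $\sigma$. In window $t$, node $v$ does the following for $\chi$.

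\begin{enumerate}
\item It computes a key and a \emph{label}. At the root, the key is empty and the label is the period number. Otherwise the key consists of the current key and state of $v$ in $\pi$. The label consists of the period number of $\chi$, the label of $v$ in $\pi$, and the \emph{bucket}
\[
\bigl\lfloor |H^\pi_v(t)|\,q^4/s\bigr\rfloor .
\]
The bucket is instead $\infty$ if $v$ is full in $\pi$ or $|H_v^\pi(t)|>\sigma$.
\item If the label has changed since the previous window, $v$ empties its set and discards any item put aside. Otherwise it adds that item.
\item If a period begins and $v$ is an agent, it inserts $\hello(v)$. In a non-root channel it does so only if its bucket is finite and $v\in H^\pi_v(t)$.
\item For every $w$ such that its set contains both $\hello(v)$ and $\hello(w)$, it inserts its open proposal to $w$ or its latest answer to $w$, if there is one.
\item It takes part in the exchange. It then processes the proposals and answers in its set that are addressed to it.
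\item If a period ends and $v$ is an agent, it looks for a $\Gamma_s$-neighbor $w>v$ in $H^\chi_v(t)$ to which it has no open proposal. If there are any, it makes a proposal to one of them.
\end{enumerate}

By induction from the root, nodes with equal keys in a window have equal labels.

\paragraph{Completing a Merge:}
After the $W$ windows, the node with the least UID draws a uniform channel, a uniform period of that channel, and a uniform bit position. It floods this trial. The open proposals of the trial are disseminated with the bound
\[
x=\min\{\kappa,\lceil c\,\kappa C\log n/\rho\rceil\}.
\]
Their addressees answer them if they have not done so already, and the answers to these proposals are disseminated with the same bound. The nodes then check by flooding whether any proposal of the trial is still open. If none is, the trial is \emph{committed}. Each proposer takes the node named in its answer as its successor and ceases to be an agent, and each addressee adopts its tentative head. In either case, all handshake data are then erased.

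\paragraph{One Cycle:}
For $\bar k=1,2,4,\dots$ the nodes do the following.
\begin{enumerate}
\item For $\kappa=\bar k,\bar k/2,\dots$, as long as $\kappa>\kappa_0$, call $\mathrm{Merge}(\kappa,\rho)$ a total of $\lceil c\log^2n\rceil$ times. The value $\rho=\rho(\kappa)$ is chosen in Theorem~\ref{thm:reduction}.
\item Flood, one at a time, the pairs $(u,\head(u))$ of the $\kappa_0$ smallest agents, or of all agents if there are fewer. Concatenate these segments in order of UID.
\item Check by flooding whether at most one agent remains. If so, that agent, if any, floods its head and its UID. The tail of the queue links to that head, the agent becomes the tail, and the cycle ends.
\end{enumerate}

\subsection{Analysis}

We assume that all exchanges satisfy Lemma~\ref{lem:exchange} and that all disseminations meet their specification, which is the case w.h.p.

\paragraph{Correctness:}

\begin{lemma}\label{lem:correct}
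Whatever the guesses $\kappa$ are, the segments always partition the requests of the cycle. A cycle that ends has enqueued each of them exactly once.
\end{lemma}

\begin{proof}
In a trial with bit position $i$, proposers have bit $0$ and addressees have bit $1$ in that position. So no agent plays both roles. An agent makes at most one proposal in a trial. Suppose that $w$ answered $u_1,\dots,u_r$ in this order. Committing concatenates the segments of $u_r,\dots,u_1,w$, and $w$ records the correct head. Different addressees use disjoint sets of segments. The other steps of a cycle also only concatenate whole segments.
\end{proof}

\paragraph{Progress:}
We now consider a call of Merge with more than $\kappa/2$ and at most $\kappa$ agents. The first lemma says that hearing of an agent in one channel implies having received its set in the parent channel.

\begin{lemma}\label{lem:contain}
Let $\chi$ have parent $\pi$, and let $t$ lie in a period of $\chi$ that begins at window $t_0$. Suppose $K^\chi_v(t)$ mentions $w$. Then $w$ inserted its hello at $t_0$ under the label that $v$ has at $t$, and $K^\pi_w(t_0)\subseteq K^\pi_v(t)$.
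\end{lemma}

\begin{proof}
We use induction on the order in which items enter sets. The claim holds when $w$ inserts its hello, and Step 4 mentions no new agent. It persists while the label of $v$ is unchanged, since the label in $\pi$ is then unchanged too and the set in $\pi$ only grows. Finally, an item is extracted only from a node with the same key, and hence the same label. By induction the bucket of that label is finite. So neither node is full in $\pi$, and their equal states in $\pi$ are equal sets.
\end{proof}

Call a window \emph{calm} if, in every channel, the nodes have at most $\kappa/C$ different pairs (key, state) after the exchange.

\begin{lemma}\label{lem:calm}
At most $W/q$ windows are not calm. In a non-root channel with $P'$ periods, the pair (parent label, bucket) of a node changes at most $4P'/q$ times.
\end{lemma}

\begin{proof}
We claim that, in a channel with $P$ periods, a node has at most $2P$ maximal intervals of constant label. This is clear at the root. Suppose it holds for a channel of scale $\sigma$, and take a child of scale $s$, which has $P'=Pq^5\sigma/s$ periods. While the parent label is constant, the bucket does not decrease and takes at most $q^4\sigma/s+2\le2q^4\sigma/s$ values. So the pair (parent label, bucket) has at most $4Pq^4\sigma/s=4P'/q$ intervals of constancy. The child label has at most $P'+4P'/q\le2P'$. This proves the claim and the second statement.

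In each such interval a node gains at most the cap, which is $O(sC\log n)$. By \eqref{eq:P}, the total gain over all channels and windows is $O(n\rho q^{10m}s_0C\log n)$.

Consider a window of total gain $g$ and a spanning tree present throughout it. Delete every tree edge whose ends have equal keys and different states in some channel. By Lemma~\ref{lem:exchange}, at most $2g+1$ components remain. By induction from the root, all keys and states are constant on each component. Hence a window that is not calm has $2g+1>\kappa/C\ge2$, and so $g\ge\kappa/(4C)$. As $s_0\le q\kappa$, there are $O(n\rho q^{10m+1}C^2\log n)$ such windows, which is at most $W/q$.
\end{proof}

An agent is \emph{good} in a period of a channel of scale $s$ if it inserts its hello, keeps its label throughout the period, and its set never mentions more than $s$ agents during the period. In one period, an edge of $\Gamma_s$ contributes at most three items: the proposal open at the start, the answer to it, and one older answer. By Lemma~\ref{lem:graph}(ii) and the choice of the cap, a good agent is never full. At the root all agents are good.

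Fix a channel and a window. A \emph{clique} is a set $Q$ of agents with $Q\subseteq H_u$ for every $u\in Q$. The \emph{distance} of two agents $u,w$ is $|H_u\triangle H_w|$ if their labels agree, and $\infty$ otherwise. The next lemma gives most good agents a scale at which they lie in a large clique but are close to few others.

\begin{lemma}\label{lem:cliques}
Consider a calm window in a channel of scale $\sigma$, and a set $G$ of agents that are good in the current period. There are families $\cQ_s$, one for each scale $s\le\sigma$, of pairwise disjoint cliques inside $G$ such that:
\begin{enumerate}
\item[(a)] together they cover all but at most $2M\kappa/q$ agents of $G$;
\item[(b)] every clique of $\cQ_s$ has at least $s/q^3$ agents;
\item[(c)] if $s<\sigma$, every agent covered by $\cQ_s$ is within distance $s/q^3$ of at most $s/q$ agents covered by $\cQ_s$, itself included.
\end{enumerate}
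\end{lemma}

\begin{proof}
We go through the scales in increasing order. We maintain a set $A$ of remaining agents, initially $G$, and a set $X$ of ignored agents, initially empty. The \emph{profile} of $u$ is the pair (label, $H_u\setminus X$). The \emph{reduced distance} is the distance computed from $H_u\setminus X$ in place of $H_u$, so it is at most the distance. The invariant is that $A$ has at most $\kappa q^2/s$ profiles when scale $s$ is reached. For $s=C$ this holds because the window is calm and good agents are not full.

Let $s<\sigma$, and start with all agents of $A$ unmarked. As long as some unmarked agent has more than $s/q$ unmarked agents within reduced distance $s/q^3$, mark all of these as a group with that agent as its center. Agents with equal profiles are marked together. When this stops, partition the unmarked agents by profile, call the resulting family $\cQ_s$, and remove its agents from $A$. Property (c) holds by the stopping rule.

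Next, for every marked profile, add to $X$ its symmetric difference with the profile of its center. This adds at most $(\kappa q^2/s)(s/q^3)=\kappa/q$ agents. Each group now has one profile, and there are at most $\kappa q/s$ groups. This is the invariant for scale $qs$. At scale $\sigma$, let $\cQ_\sigma$ be the partition of all of $A$ by profile.

Finally, delete the at most $M\kappa/q$ agents of $X$ from all parts. If $u$ and $w$ remain in one part, then $u\in H_u\setminus X$, and so $u\in H_w$. Thus the parts are cliques. Discard the parts of $\cQ_s$ with fewer than $s/q^3$ agents. By the invariant, this loses at most $\kappa/q$ agents per scale.
\end{proof}

A \emph{selection of density $\delta$} in a channel assigns to each period $p$ a set $G(p)$ of agents good in $p$, with average size at least $\delta\kappa$. Given a selection, let $\cQ_s(t)$ be the families that Lemma~\ref{lem:cliques} gives for $G(p)$ at a calm window $t$ of $p$. At other windows the families are empty.

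\begin{lemma}\label{lem:descent}
Let $\pi$ be a channel of depth less than $2m$ with a selection of density $\delta\ge\delta^*$. Then $\pi$ has a child $\chi$, of some scale $s$, with the following properties.
\begin{enumerate}
\item[(a)] On average over $t$, the family $\cQ_s(t)$ covers at least $\delta\kappa/(2M)$ agents.
\item[(b)] The channel $\chi$ has a selection $G'$ of density $\delta/(2M)$. Every nonempty $G'(p')$ is covered by $\cQ_s(t_1)$ for some window $t_1$ that precedes $p'$ and lies in the same period of $\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma$ be the scale of $\pi$. By Lemmas~\ref{lem:calm} and~\ref{lem:cliques}, all families together cover at least $\delta\kappa-(2M+1)\kappa/q$ agents on average. So for some scale $s$, the family $\cQ_s(t)$ covers at least $\delta\kappa/M-3\kappa/q$ on average. This gives (a). Let $\chi$ be the child of scale $s$.

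For each period $p'$ of $\chi$ except the first, choose a window $t_1$ in the preceding period of $\chi$ at which $\cQ_s(t_1)$ covers the most agents. Let $G'(p')$ start as the set of these agents. For the first period use the empty set. Since $\chi$ has at least $q$ periods, the average size is at least $\delta\kappa/M-4\kappa/q$.

Remove from $G'(p')$ the agents whose pair (parent label, bucket) changes between $t_1$ and the end of $p'$. One change affects at most two periods, so by Lemma~\ref{lem:calm} the average drops by at most $8\kappa/q$. Labels contain period numbers. Hence, if any agent survives, then $t_1$ and $p'$ lie in one period of $\pi$, in which the survivors are good. They insert their hellos in $\chi$ at the first window $t_0$ of $p'$ and keep their labels until its last window $t_2$.

It remains to bound the number of agents that their sets mention. Suppose that $K^\chi_u(t_2)$ mentions $w$, where $u$ is a survivor. By Lemma~\ref{lem:contain},
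\[
w\in H^\pi_w(t_0)\subseteq H^\pi_u(t_2).
\]
If $s=\sigma$, there are thus at most $s$ such $w$, and $u$ is good in $p'$.

Suppose $s<\sigma$. The sets $H^\pi_w(t_0)$ and $H^\pi_u(t_1)$ are subsets of $H^\pi_u(t_2)$, and all three sizes lie in one bucket. Therefore $|H^\pi_w(t_0)\triangle H^\pi_u(t_1)|<2s/q^4$. It follows that two survivors who mention the same $w$ have the same label in $\pi$ and are within distance $4s/q^4\le s/q^3$ at $t_1$. By Lemma~\ref{lem:cliques}(c), each $w$ is mentioned by at most $s/q$ survivors. So at most $\kappa/q$ survivors mention more than $s$ agents, and we remove these too.

The remaining agents are good in $p'$. Their average number is at least $\delta\kappa/M-13\kappa/q\ge\delta\kappa/(2M)$.
\end{proof}

\begin{lemma}\label{lem:proposals}
In some channel, at least $\delta^*\kappa P/4$ proposals are made, where $P$ is the number of periods of that channel.
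\end{lemma}

\begin{proof}
The root has a selection of density $1/2$. Applying Lemma~\ref{lem:descent} a total of $2m$ times gives a chain of channels with scales $s_0\ge\dots\ge s_{2m}$. Since $s_0\le q^{m^2}$, some $j\le2m-2$ has $s_j/s_{j+2}\le q^m$. Let $\pi$ and $\chi$ be the channels of depth $j$ and $j+1$ in the chain, and put $\sigma=s_j$. Write $\cQ^\pi(t)$ and $\cQ^\chi(t)$ for the families chosen in them, of scales $s_{j+1}$ and $s_{j+2}$. All their cliques have at least $\sigma/q^{m+3}$ agents, and $\cQ^\chi(t)$ covers at least $\delta^*\kappa$ agents on average.

Fix a period $p$ of $\pi$, and a window $t$ of $p$ at which $\cQ^\chi(t)$ covers the most agents. Suppose it covers at least one. Let $t_0$ be the start of the period of $\chi$ that contains $t$. By Lemma~\ref{lem:descent}(b), the covered agents are also covered by $\cQ^\pi(t_1)$ for some $t_1<t_0$ in $p$. In particular they are good in $p$. A \emph{cell} is a nonempty intersection of a clique of $\cQ^\chi(t)$ with a clique of $\cQ^\pi(t_1)$.

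We first count the cells. For $u,w$ in a clique $Q\in\cQ^\chi(t)$, Lemma~\ref{lem:contain} gives
\begin{equation}\label{eq:deliver}
K^\pi_w(t_0)\subseteq K^\pi_u(t).
\end{equation}
Fix $u\in Q$. A clique of $\cQ^\pi(t_1)$ that contains some $w\in Q$ lies in $H^\pi_w(t_1)$, and hence in $H^\pi_u(t)$. This last set has at most $\sigma$ agents, so $Q$ contains at most $q^{m+3}$ cells. There are at most $\kappa q^{m+3}/\sigma$ cliques $Q$, and therefore at most $\kappa q^{2m+6}/\sigma$ cells.

Call an agent \emph{busy} if it creates a proposal or an answer in $\pi$ during $p$. We claim that every edge $\{u,w\}$ of $\Gamma_\sigma$ inside a cell has a busy end. Let $u<w$, and suppose that neither is busy. From window $t_1$ to the end of $p$, each holds the hellos of both in $\pi$. Since $u$ makes no proposal in Step 6, it has a proposal to $w$ that is open throughout $p$. It inserts this proposal by window $t_1+1\le t_0$. By \eqref{eq:deliver} with $u$ and $w$ interchanged, $w$ sees it by window $t$. As $w$ is not busy, it answered this proposal before $p$, and that is its latest answer to $u$. So $w$ inserts the answer by window $t_0$, and by \eqref{eq:deliver} $u$ sees it by window $t$. This closes the proposal, a contradiction.

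By Lemma~\ref{lem:graph}(i), each cell has at most $\sigma/C$ agents that are not busy. Over all cells this makes at most $\kappa q^{2m+6}/C=\kappa/q$. Averaging over $p$, at least $(\delta^*-1/q)\kappa\ge\delta^*\kappa/2$ agents are busy per period. Each proposal accounts for at most two busy pairs (agent, period), and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:merge}
A call of $\mathrm{Merge}(\kappa,\rho)$ takes $\tO(n\rho\kappa^\eps)+2D(x)$ rounds. If the number of agents lies in $(\kappa/2,\kappa]$, the call reduces it by $\Omega(\kappa/\log n)$ in expectation.
\end{lemma}

\begin{proof}
The running time follows from \eqref{eq:W}. The trial is drawn after all windows have ended, so we may regard the proposals, and which of them are open, as fixed. There are $O(1)$ channels and $\lceil\log_2(N+1)\rceil$ bit positions. By Lemma~\ref{lem:proposals}, the trial has $\Omega(\kappa/\log n)$ proposals in expectation.

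A channel of scale $s$ has at most one open proposal per edge of $\Gamma_s$ between agents. Since $s/C\le\kappa$, Lemma~\ref{lem:graph}(ii) bounds their number by $12\kappa^2C\ln N/s$. By \eqref{eq:P}, the channel has at least $(\rho\kappa/s)\ln N$ trials. So the chosen trial has at most $12\kappa C/\rho$ open proposals in expectation.

A trial never has more than $\kappa$ proposals. By Markov's inequality, more than $x$ of them are open with probability at most $12/(c\log n)$. Otherwise the trial is committed, and each of its proposals removes one agent. The expected loss from uncommitted trials is at most $12\kappa/(c\log n)$, which is absorbed when the constant $c$ in $x$ is large. So is the loss from the failure events excluded at the start of the analysis.
\end{proof}

\paragraph{Complexity in Concurrent Executions:}
A concurrent execution is served by one cycle.

\begin{theorem}\label{thm:reduction}
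Let $n$ and $T\ge c_\eps\log^2n$ be known, and fix either of the two adversaries. Suppose that there is a dissemination procedure against it with $D(x)=\tO(n+n(x/\tau)^\gamma)$, for known $\tau\ge1$ and $0<\gamma\le1$. Then w.h.p.\ a cycle that starts with $k\ge1$ pending requests enqueues each of them exactly once and ends within $\tO(R(k))$ rounds, where
\[
R(k)=nk^\eps\bigl(1+(k/\tau)^{\gamma/(1+\gamma)}\bigr).
\]
\end{theorem}

\begin{proof}
Let $\rho(\kappa)$ be the least power of two that is at least $\max\{1,(\kappa/\tau)^{\gamma/(1+\gamma)}\}$. Then $(\kappa/(\tau\rho))^\gamma\le(\kappa/\tau)^{\gamma/(1+\gamma)}$. As $C=O(\kappa^\eps)$, a call of Merge takes $\tO(R(\kappa))$ rounds.

Suppose there are at most $\kappa$ agents. Their number can fall by at most $\kappa$ in total. By Lemma~\ref{lem:merge}, after $O(\log n)$ calls it exceeds $\kappa/2$ with probability at most $1/2$, whatever happened before. After $\lceil c\log^2n\rceil$ calls it is at most $\kappa/2$ w.h.p. So in the first iteration with $\bar k\ge k$, if the cycle has not ended earlier, at most $\kappa_0$ agents reach its second step, and the cycle ends. Then $\bar k<2k$, and $O(\log^4n)$ calls have been made. Correctness is Lemma~\ref{lem:correct}.
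\end{proof}

\paragraph{Complexity in Dynamic Executions:}
The cycles are run one after another, and the nodes need not know how many requests there are.

\begin{theorem}\label{thm:dynamic}
Under the assumptions of Theorem~\ref{thm:reduction}, the following hold w.h.p. If at most $k$ requests are pending at any time, each request is enqueued exactly once and within $\tO(R(k))$ rounds of being issued. If $k$ requests are served by cycles that each start with at least $\alpha\ge1$ pending requests, these cycles take $\tO(kR(\alpha)/\alpha)$ rounds in total.
\end{theorem}

\begin{proof}
A request waits for the current cycle to end and is served by the next one. A cycle without requests takes $O(n)$ rounds. For the second statement, $R(\beta)/\beta$ is non-increasing because $\eps+\gamma/(1+\gamma)\le1$. So a cycle with $\beta\ge\alpha$ requests takes $\tO(\beta R(\alpha)/\alpha)$ rounds, and we sum over the cycles.
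\end{proof}

Lemma~\ref{lem:klo} allows $\gamma=1$ and $\tau=T$, which gives our first bound.

\begin{corollary}\label{cor:strong}
Let $n$ and $T\ge c_\eps\log^2n$ be known, and let at most $k$ requests be pending at any time. Against the strong adversary, w.h.p.\ each request is enqueued exactly once and within $\tO\bigl(nk^\eps(1+\sqrt{k/T})\bigr)$ rounds of being issued.
\end{corollary}

In the form of \eqref{eq:old}, with $\alpha$ measured on our cycles, the total for $k$ requests is
\[
\tO\Bigl(\frac{nk\,\alpha^\eps}{\min\{\alpha,\sqrt{\alpha T}\}}\Bigr).
\]

\section{Queuing Against an Adaptive Adversary}\label{sec:adaptive}

We now give a dissemination procedure with $\gamma=3/4$ against the adaptive adversary. Its main part broadcasts $b=O(n)$ tokens from one source.

The tokens are the coefficients of a polynomial $f$ of degree less than $b$ over a field of size $n^{O(1)}$. A \emph{symbol} is a pair $(z,f(z))$, and any $b$ symbols determine $f$. Each node has a polynomially large supply of evaluation points, disjoint from the supplies of the others. The nodes keep sets of symbols, with cap $b$. A full node knows $f$ and can produce fresh symbols from its supply. The source starts full, and all other sets start empty.

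A node that is not full also owns a \emph{pile}, which is a subset of its set and is initially empty. Piles of different nodes are disjoint. Put $Y=\lceil b^{2/3}\rceil+224\lambda^2$. The \emph{height} $y_v$ is the size of the pile of $v$, or $Y$ if $v$ is full. The broadcast proceeds in \emph{steps}. A step is an exchange in which all keys are equal, followed by a \emph{transfer}, which moves symbols from high piles to low ones.

During a transfer, all heights refer to its beginning. A pair $(u,v)$ is a \emph{slope} if $y_u>Y/2$ and its \emph{gap} $y_u-y_v$ is at least $8$. Its \emph{type} is
\[
\bigl(i,\lfloor y_u/2^i\rfloor,\lfloor y_v/2^i\rfloor\bigr),\qquad i=\lfloor\log_2(y_u-y_v)\rfloor .
\]
For a given $i$, a node is the upper end of at most two types and the lower end of at most two. The transfer has a block of $8\lambda$ rounds for each $i=3,\dots,\lambda$, and that block handles the slopes with this value of $i$. We take $c_\eps$ large enough that a step lasts at most $T$ rounds.

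A slope is \emph{alive} in round $r$ of its block if its edge is present in rounds $1,\dots,r$ of the block. In every round, each node broadcasts its UID, its height and, for each of its types, how many of its slopes were alive in the previous round. Before round $r\ge3$, the upper end $u$ of a slope $e=(u,v)$ alive in round $r-1$ thus knows the numbers $d_u,d_v$ of slopes of that type that were alive at $u$ and at $v$ in round $r-2$. Node $u$ selects at most one of its slopes, choosing $e$ with probability
\[
p_{e,r}=\frac{\eta}{\max\{d_u,d_v\}},\qquad \eta=\frac1{16\lambda^2}.
\]
It adds to its message a symbol addressed to $v$, which is fresh if $u$ is full and is taken from its pile otherwise. If the edge is present, both ends know this and the symbol \emph{moves}. It leaves the pile of $u$ and, at the end of the transfer, joins the pile and the set of $v$. Full nodes keep no pile. No pile runs out, because $Y/2\ge8\lambda^2$.

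\subsection{Analysis}

\paragraph{Progress:}
We use the potential $\Phi=\sum_v(Y-y_v)^2$. Call a node \emph{high} if it is not full and $y_v>Y/2$, and \emph{low} if $y_v\le Y/2$.

\begin{lemma}\label{lem:transfer}
Against the adaptive adversary, a transfer does not increase $\Phi$ in expectation. If there is a low node and there are fewer than $Y/32$ high nodes, it decreases $\Phi$ by at least $Y/(192\lambda)$ in expectation.
\end{lemma}

\begin{proof}
Let $Z_v$ be the number of moves that involve $v$, and let $\Sigma$ be the sum of the gaps of all moves. Expanding the squares shows that $\Phi$ increases by at most $\sum_vZ_v^2-2\Sigma$. Nodes that are or become full only lower this quantity, since their terms end at zero.

The graph of a round is fixed before its coins are tossed. So, given the past and that graph, the expected number of moves involving $v$ in the round is at most $4\eta$. Different senders choose independently, and the choices of one sender exclude each other. Given one move at $v$, the expected number of other moves at $v$ in the same or later rounds is therefore at most $4\eta\cdot8\lambda^2=2$. Hence $\E[Z_v(Z_v-1)]\le4\E Z_v$, and $\sum_v\E Z_v^2$ is at most ten times the expected number of moves. Every gap is at least $8$, so the expected decrease of $\Phi$ is at least $\E\Sigma/2$. Using again that the graph precedes the coins,
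\begin{equation}\label{eq:sigma}
\E\Sigma=\E\sum_{r}\ \sum_{e\text{ alive in }r}p_{e,r}\,\mathrm{gap}(e),
\end{equation}
where $r$ ranges over the rounds from the third on in all blocks.

Consider a type with a slope that stays alive throughout its block. Let $\Delta_r\ge1$ be the maximum degree among the slopes of this type alive in round $r$. At least $\Delta_r$ of them are alive, and each has $p_{e,r}\ge\eta/\Delta_{r-2}$. The sequence $\Delta_r$ is non-increasing, so $\Delta_r<\Delta_{r-2}/2$ holds in at most $2\lambda$ rounds. At least $4\lambda$ other rounds $r\ge3$ remain. The type thus contributes at least $4\lambda(\eta/2)2^i=2^i/(8\lambda)$ to the sum in \eqref{eq:sigma}.

Now assume the hypothesis of the second statement. In a spanning tree present throughout the transfer, follow the path from the source towards a low node, and stop at the first low node. The running minimum of the heights falls by at least $Y/2$. It does so in at most $Y/32+1$ drops, since every drop but the last lands on a high node. Drops of less than $8$ total at most $7(Y/32+1)\le Y/4$. The other drops occur on slopes, and they cover disjoint ranges of heights of total length at least $Y/4$. All slopes of one type lie within a range of length $3\cdot2^i$. So the values $2^i$ of the types that occur sum to at least $Y/12$. The sum in \eqref{eq:sigma} is therefore always at least $Y/(96\lambda)$.
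\end{proof}

\begin{lemma}\label{lem:broadcast}
Against the adaptive adversary, a node can broadcast $b=O(n)$ tokens in $\tO(nb^{2/3})$ rounds w.h.p.
\end{lemma}

\begin{proof}
We classify a step by the situation just after its exchange, supposing that some node is not yet full.

First suppose that there are at least $Y/32$ high nodes. Their piles hold at least $Y^2/64$ different symbols, while each of their sets has fewer than $b$. Together with the source, they have at least $1+Y^2/(64b)$ states. By Lemma~\ref{lem:exchange}, the exchange had gain at least $Y^2/(128b)$. The total gain is at most $nb$, so there are $O(nb^2/Y^2)=O(nY)$ such steps.

Next suppose that there are fewer high nodes and no low node. Then fewer than $Y/32$ nodes are not full. Every later exchange that leaves such a node has positive gain, so all nodes are full after $O(Yb)=O(nY)$ further steps.

In all other steps, the second part of Lemma~\ref{lem:transfer} applies. The potential is nonnegative, starts at no more than $nY^2$, and is not increased by exchanges. So the expected number of these steps is $O(nY\lambda)$.

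By Markov's inequality, $O(nY\lambda)$ steps make all nodes full with probability at least $1/2$. We repeat the broadcast from scratch $O(\log n)$ times.
\end{proof}

\begin{lemma}\label{lem:dissemination}
For known $n$ and $T\ge c_\eps\log^2n$, there is a dissemination procedure against the adaptive adversary with $D(x)=\tO(nx^{3/4})$.
\end{lemma}

\begin{proof}
Let $b=\lceil x^{3/4}\rceil$. We run stages $i=\lceil x/b\rceil,\dots,2$, with the invariant that at most $ib$ tokens are still to be broadcast when stage $i$ begins. In stage $i$, each node starts with those of its own tokens that have not been broadcast. The nodes run $\lceil2nb/(i-1)\rceil+1$ exchanges with equal keys and cap $b$. They then find by flooding the full node of least UID, if there is one, and it broadcasts $b$ of its tokens by Lemma~\ref{lem:broadcast}.

Suppose that more than $(i-1)b$ tokens remain and no node becomes full. Then there are at least $i$ states after every exchange. Each exchange therefore has gain at least $(i-1)/2$, and the total exceeds $nb$, which is impossible. So the invariant is maintained. At the end at most $b$ tokens remain, and they are flooded one at a time.

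There are $O(nb\log n)$ exchanges outside the broadcasts, and $O(x/b)$ broadcasts. The total time is $\tO(nb+nxb^{-1/3})=\tO(nx^{3/4})$. If there are more than $x$ tokens, the same schedule still delivers only genuine ones.
\end{proof}

\paragraph{Complexity in Concurrent and Dynamic Executions:}

\begin{theorem}\label{thm:adaptive}
Let $n$ and $T\ge c_\eps\log^2n$ be known, and let at most $k$ requests be pending at any time. Against the adaptive adversary, w.h.p.\ each request is enqueued exactly once and within $\tO(nk^{3/7+\eps})$ rounds of being issued.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:dynamic} with the procedure of Lemma~\ref{lem:dissemination}, for which $\tau=1$ and $\gamma=3/4$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Stability over $O(\log^2n)$ rounds is enough to build a queue while disseminating only a small fraction of its links. Since the reduction is a black box, a better dissemination algorithm immediately gives a better queuing algorithm. For example, dissemination in $\tO(n\sqrt k)$ rounds would give queuing in $\tO(nk^{1/3+\eps})$ rounds.

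Our results have limitations. Unlike the deterministic algorithms of \cite{SB}, ours are correct only with high probability. We have not tried to make the local computation efficient, and the constants grow rapidly as $\eps$ decreases. We claim no improvement for $T=o(\log^2n)$ or for sequential executions, where each request can cost $\Omega(n)$ rounds \cite{SB}. When $T$ is close to $k$, pipelined flooding remains faster. Finally, Lemma~\ref{lem:transfer} does not apply to the strong adversary, which can remove an edge after seeing that a symbol is addressed across it. It would be interesting to know whether the reduction extends to $1$-interval connected graphs, and whether $n$ concurrent requests can be enqueued in $n^{1+o(1)}$ rounds.

\end{document}
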